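# EXACT CONDITIONS FOR STRONG CONVERGENCE OF AN UNBOUNDED STOCHASTIC APPROXIMATION ALGORITHM

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a Robbins–Monro algorithm in Hilbert space with state-dependent noise, a regression function of at most linear growth and a Lyapunov function of quadratic type. No bound on the iterates is assumed. An explicit index $\Delta_k$ is computed from moduli of continuity of the noise sums on the $k$-th block of indices. The algorithm converges almost surely if $\sum\Delta_k<\infty$ and the gains are square summable. If the drift at infinity is quadratic, $\Delta_k\to0$ is enough. For regular gains, with time measured by the gains, these conditions are also necessary for convergence over the class of problems with the given moduli (the first one in dimension at least two).

## 1. Introduction

When the observations of a Robbins–Monro algorithm [15] are correlated, it is convenient to prove convergence path by path from averaging properties of the noise. Györfi [9] did this for linear regression. Kushner and Clark [12] and Ljung [14] treated nonlinear regression with bounded iterates. Wang, Chong and Kulkarni [18] gave necessary and sufficient conditions on the noise sequence that actually enters the recursion. For state-dependent noise, however, that sequence involves the unknown iterates.

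Watanabe [19] used conditions on the noise at frozen states and did not assume boundedness. His two theorems still assume a growth bound on the iterates, and the noise must average out as the cube or the square of the reciprocal of that bound. Later stability theorems, beginning with Borkar and Meyn [3], need no such bound. Those of Borkar et al. [2] and Liu, Chen and Zhang [13] allow Markovian noise. They concern Lipschitz observations in $\mathbb R^d$ and a stable scaling limit at infinity, and in [13] the Lipschitz constants must have bounded averages. Karandikar and Rao [11] work in Banach spaces, with contractive regression functions and noise that depends on the state through a scalar factor. Long-range dependent noise is studied in [1, 6].

In this paper we determine how much averaging is needed. Suppose that sums of the noise over time $v$ have size $\varphi(v)$, and modulus of continuity $\psi(v)\rho(\cdot)$ in the state. For a block of duration $T$ put

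$$
\Delta=T\inf_{0<h\le T}\max\left\{\frac{\varphi(h)}h,\ \int_0^h\psi'(v)\,d\rho\bigl(v+\varphi(v)\bigr)\right\}.
$$

Theorems A and B give convergence in terms of these indices. They contain both theorems of [19], without the bound on the iterates and without the cube or square. They also cover Hölder continuous observations, regression functions with arbitrarily weak drift at infinity (Theorem A), and long-range dependent multiplicative noise of growing variance. Theorem C shows that, under the restrictions named in the abstract, the conditions are exact for every choice of concave moduli.

Exactness refers to the class of noises with given moduli. An individual noise may behave better, and martingale theorems such as [16], which use conditional centering, are not superseded.

Several of our tools have known antecedents. Lemma 1 is a standard discretization of concave functions (cf. [4]). Lemma 2 is an estimate of the type of Young [20], whose nonlinear form is due to Catellier and Gubinelli [5] and Hu and Lê [10] (see also [8]). The absorption argument of Lemma 3 follows Davie's treatment of Euler schemes [7]. Lacunary series, used in Lemma 4, are the classical source of counterexamples in that theory. We prove all four lemmas in the form needed.

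## 2. The Robbins–Monro Stochastic Approximation Algorithm

Let $H\neq\{0\}$ be a real separable Hilbert space and $(\Omega,\mathcal A,P)$ a probability space. Let $M:H\to H$ be Borel measurable with $M(\theta)=0$. The observations $Y_n(x,\omega)\in H$ are jointly measurable, and $Z_n(x)=Y_n(x,\omega)-M(x)$ is the noise.

*Algorithm:* for $X_1\in H$ and gains $a_n>0$,

$$
X_{n+1}=X_n-a_n\{M(X_n)+Z_n(X_n)\},\qquad n=1,2,\dots \tag{2.1}
$$

For $g:H\to H$ write $\|g\|_L=\|g(0)\|+\operatorname{Lip}(g)$. Both theorems of [19] assume that $M$ has at most linear growth, that

$$
a_n\downarrow0,\qquad \sum a_n=\infty,\qquad \sum a_n^2<\infty,\qquad \sup_n|a_{n+1}^{-1}-a_n^{-1}|<\infty, \tag{2.2}
$$

and that

$$
\|Z_n(x)\|\le\alpha_n(1+\|x\|) \tag{2.3}
$$

with $\sum a_n^2\alpha_n^2<\infty$. They also assume that there are random $\delta_n\downarrow0$, with $\delta_n/\delta_{n+1}$ bounded, such that

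$$
\sup_n\delta_n\|X_n\|<\infty\quad\text{a.s.} \tag{2.4}
$$

Theorem A of [19] gives $X_n\to\theta$ a.s. if $\langle M(x),x-\theta\rangle$ has a positive infimum on every annulus about $\theta$ and

$$
\Bigl\|a_n\sum_{i\le n}Z_i\Bigr\|_L=O(\delta_n^3),\qquad \sum a_n(1+\alpha_n)\delta_n<\infty. \tag{2.5}
$$

Theorem B of [19] gives the same conclusion if $\langle M(x),x-\theta\rangle\ge c\|x-\theta\|^2$ for some $c>0$ and, for every $T$,

$$
\sup\Bigl\{\Bigl\|\sum_{i=m}^na_i\delta_i^{-2}Z_i\Bigr\|_L+\sum_{i=m}^na_i\alpha_i\ :\ \sum_{i=m}^na_i\le T\Bigr\}<\infty. \tag{2.6}
$$

Condition (2.4) will not be used below.

## 3. Preliminaries

This section is deterministic. A *modulus* is a continuous, concave, nondecreasing function on $[0,\infty)$ that vanishes at $0$. For a modulus $\varphi$, the ratio $\varphi(v)/v$ is nonincreasing. For moduli $\chi,\psi$ put

$$
[\chi,\psi]_h=\int_0^h\chi'(v)\psi'(v)\,dv=\int_0^\infty\psi\bigl(|\{v\in(0,h):\chi'(v)>y\}|\bigr)\,dy,
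$$

where $|\cdot|$ is Lebesgue measure. The second expression and symmetry show that $[\chi,\psi]_h$ does not decrease when either modulus is increased on $[0,h]$.

Let $I$ be a finite interval of integers with weights $b_n\ge a_n$. Put $T=\sum_Ib_n$ and $\underline b=\min_Ib_n$. We say that the noise *obeys* the moduli $(\varphi,\psi,\rho)$ on $I$ if

$$
\Bigl\|\sum_{i=m}^na_iZ_i(x)\Bigr\|\le R\,\varphi(v),\qquad
\Bigl\|\sum_{i=m}^na_i\{Z_i(x)-Z_i(y)\}\Bigr\|\le\psi(v)\,R\,\rho\Bigl(\frac{\|x-y\|}R\Bigr) \tag{3.1}
$$

whenever $m\le n$ lie in $I$, $v=b_m+\dots+b_n$ and $R\ge1+\max(\|x\|,\|y\|)$. Note that $R\rho(r/R)$ is nondecreasing in $R$. Define

$$
w(v)=v+\varphi(v),\qquad \chi=\rho\circ w,\qquad
\Delta=T\inf_{0<h\le T}\max\Bigl\{\frac{\varphi(h)}h,\ [\chi,\psi]_h\Bigr\}. \tag{3.2}
$$

Replacing $\varphi$ and $\psi$ on $[0,\underline b]$ by their chords does not affect (3.1) and does not increase $\Delta$. *We always take $\varphi$ and $\psi$ in (3.1) and (3.2) to be linear on $[0,\underline b]$.* Then $[\chi,\psi]_h$ is finite, continuous in $h$, and tends to $0$ with $h$.

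**LEMMA 1.** *Let $\psi\ne0$ be a modulus with $\psi'(0)<\infty$, and let $u>0$. There are numbers $u=s_0>s_1>\dots>s_J$ of the form $u2^{-i}$ with the following properties, where $L_j=\psi(s_j)/s_j$.*

*(i) For $j<J$, either $\psi(s_j)\le4\psi(s_{j+1})$ or $L_{j+1}\le4L_j$. Also $\psi'(0)\le2L_J$.*

*(ii) For $0\le v\le u$,*
$$
\tfrac14\psi(v)\le\max_jL_j\min(v,s_j)\le\sum_jL_j\min(v,s_j)\le4\psi(v),
$$
*and the last inequality holds for all $v\ge0$.*

*(iii) For every modulus $\chi$, $\ \frac14[\chi,\psi]_u\le\sum_jL_j\chi(s_j)\le4[\chi,\psi]_u$.*

*(iv) If $\psi$ is linear on $[0,b]$ with $b\le u$, then $s_J\ge b/4$.*

PROOF. Let $s_{j+1}$ be the largest $s=s_j2^{-i}$, $i\ge1$, such that

$$
\psi(s)\le\psi(s_j)/2\quad\text{and}\quad\psi(s)/s\ge2L_j. \tag{3.3}
$$

The procedure stops because $L_j\le\psi'(0)$. When it stops, the second inequality fails for all small $s$, so $\psi'(0)\le2L_J$. For $j<J$, one of the inequalities (3.3) fails at $s=2s_{j+1}$. Together with $\psi(s_{j+1})\le\psi(2s_{j+1})\le2\psi(s_{j+1})$, this gives (i).

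By (3.3) and geometric summation, the terms of the sum in (ii) with $s_j\le v$ add up to at most $2\psi(v)$, and so do those with $s_j>v$. If $s_{j+1}\le v\le s_j$, then (i) gives $\psi(v)\le4\psi(s_{j+1})$ or $\psi(v)\le4L_jv$. If $v\le s_J$, then $\psi(v)\le2L_Jv$. This proves (ii). Since $[\chi,\min(\cdot,s_j)]_u=\chi(s_j)$, (iii) follows from (ii).

For (iv) we may suppose $J\ge1$. Then $s_{J-1}>b$, because $L_J>L_{J-1}$. If $s_J<b/4$, then $2s_J$ would satisfy (3.3) with $j=J-1$, contrary to the choice of $s_J$. Q.E.D.

**LEMMA 2.** *Let $d$ be a pseudometric on $B\subset H$, and let $\chi,\psi$ be moduli with $\psi'(0)<\infty$. Let $x(r)\in B$ and $z(r,\cdot):B\to H$ be step functions of $r\in[0,u)$ with finitely many steps. Suppose that*

$$
\Bigl\|\int_s^t\{z(r,x)-z(r,y)\}\,dr\Bigr\|\le\psi(t-s)\,d(x,y),\qquad
\int_0^{u-v}d(x(r),x(r+v))\,dr\le u\chi(v)
$$

*for $0\le s<t\le u$, $x,y\in B$ and $0<v<u$. Then*

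$$
\Bigl\|\int_0^uz(r,x(r))\,dr-\frac1u\int_0^u\!\!\int_0^uz(r',x(r))\,dr'dr\Bigr\|\le48u[\chi,\psi]_u .
$$

PROOF. For $s=u2^{-i}$, divide $[0,u)$ into intervals $Q$ of length $s$ and put

$$
S(s)=\sum_Q\frac1s\int_Q\!\int_Qz(r',x(r))\,dr'dr .
$$

As $s\to0$, $S(s)$ tends to $\int_0^uz(r,x(r))\,dr$. We compare two lengths $s'<s$ in two ways.

First let $\bar z(r,\cdot)$ be the average of $z$ over the interval of length $s'$ that contains $r$. Its Lipschitz constant for $d$ is at most $\psi(s')/s'$. Moreover $S(s')=\int_0^u\bar z(r,x(r))\,dr$, and $S(s)$ is unchanged when $z$ is replaced by $\bar z$. Hence

$$
\|S(s')-S(s)\|\le\frac{\psi(s')}{s's}\sum_Q\int_Q\!\int_Qd(x(r),x(r'))\,dr\,dr'\le2u\,\chi(s)\frac{\psi(s')}{s'}. \tag{3.4}
$$

Next divide a given $Q$ into consecutive intervals $Q_1,\dots,Q_p$ of length $s'$. Put $W_i=\int_{Q_i}z(r,\cdot)\,dr$ and

$$
G_i=(1-i/p)(W_1+\dots+W_i)-(i/p)(W_{i+1}+\dots+W_p).
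$$

Then $G_0=G_p=0$, and $G_i$ has Lipschitz constant at most $\psi(s)$. The contribution of $Q$ to $S(s')-S(s)$ is

$$
\frac1{s'}\sum_{i=1}^p\int_{Q_i}(G_i-G_{i-1})(x(r))\,dr=\frac1{s'}\sum_{i=1}^{p-1}\int_{Q_i}\{G_i(x(r))-G_i(x(r+s'))\}\,dr .
$$

Summing over $Q$, we obtain

$$
\|S(s')-S(s)\|\le u\,\psi(s)\frac{\chi(s')}{s'}. \tag{3.5}
$$

If $\psi=0$, (3.4) proves the lemma. Otherwise apply Lemma 1 and put $d_j=L_j\chi(s_j)$. By Lemma 1(i), either (3.4) or (3.5) gives

$$
\|S(s_{j+1})-S(s_j)\|\le8ud_j+4ud_{j+1}.
$$

Also (3.4) gives $\|S(0+)-S(s_J)\|\le4ud_J$. The total is at most $12u\sum d_j$, and Lemma 1(iii) completes the proof. Q.E.D.

**LEMMA 3.** *Suppose that $\|M(x)\|\le C(1+\|x\|)$. There are $\Delta_0>0$ and $K$, depending only on $C$, with the following property. Let $I=\{l,\dots,l'-1\}$ satisfy $\sum_Ia_n\le2$ and $T\ge1$. Suppose that the noise obeys $(\varphi,\psi,\rho)$ on $I$ and that $\Delta\le\Delta_0$. Then every solution of (2.1) satisfies, for $l\le n\le l'$,*

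$$
1+\|X_n\|\le K(1+\|X_l\|),\qquad \Bigl\|\sum_{i=l}^{n-1}a_iZ_i(X_i)\Bigr\|\le K\Delta(1+\|X_l\|).
$$

PROOF. Put $t_n=\sum_{i=l}^{n-1}b_i$ and $R=1+\max_{l\le n\le l'}\|X_n\|$. On $[t_n,t_{n+1})$ let $x(r)=X_n$ and $z(r,\cdot)=a_nZ_n/b_n$. Put $N(t)=\int_0^tz(r,x(r))\,dr$, and let $X(t)$ be the piecewise linear path with $X(t_n)=X_n$.

Every time interval consists of a union of whole steps and at most two partial steps. By concavity, each of these pieces satisfies (3.1) with $v$ equal to its length. Thus, on the ball $B=\{x:1+\|x\|\le R\}$, we have $\|\int_s^tz(r,x)\,dr\|\le3R\varphi(t-s)$. The first hypothesis of Lemma 2 holds with $d(x,y)=3R\rho(\|x-y\|/R)$.

If $\Delta=0$, then $\varphi(T)=0$ and $N=0$, so (3.7) below holds. Otherwise choose $h\le T$ such that

$$
D=\max\{\varphi(h)/h,[\chi,\psi]_h\}\le2\Delta/T .
$$

Let $\Lambda\ge1$ be the least number such that

$$
\|X(t)-X(s)\|\le\Lambda Rw(t-s)\qquad\text{for }0\le t-s\le h .
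$$

It is finite because $X$ is piecewise linear. For such $s,t$ we have $d(X(s),X(t))\le3\Lambda R\chi(t-s)$.

Consider an interval $[s,s+u]\subset[0,T]$ with $u\le h$, and suppose first that $s$ is one of the $t_n$. Let $r\in[t_i,t_{i+1})$ and $s\le r<r+v<s+u$. Either $x(r+v)=x(r)$, or $t_{i+1}\le r+v$ and

$$
d(x(r),x(r+v))\le3\Lambda R\{\chi(b_i)+\chi(v)\}.
$$

The second case occurs only when $[t_i,t_{i+1}]\subset[s,s+u]$, and then on a set of $r$ of measure at most $\min(v,b_i)$. Since $\min(v,b_i)\chi(b_i)\le b_i\chi(v)$, the second hypothesis of Lemma 2 holds with the modulus $6\Lambda R\chi$. Hence

$$
\|N(s+u)-N(s)\|\le3R\varphi(u)+288\Lambda RDu .
$$

For arbitrary $s$, the initial partial step contributes at most $R\varphi(u)$. So in all cases

$$
\|N(s+u)-N(s)\|\le4R\varphi(u)+288\Lambda RDu,\qquad u\le h. \tag{3.6}
$$

The regression term contributes at most $CRu$ to $X(s+u)-X(s)$. Therefore $\Lambda\le\max\{4,\ C+288\Lambda D\}$. If $\Delta_0\le1/1152$, then $D\le1/576$, and it follows that $\Lambda\le\max\{4,2C\}$. Covering $[0,t]$ by at most $2T/h$ intervals of length at most $h$, we obtain from (3.6)

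$$
\max_{t\le T}\|N(t)\|\le K_1\Delta R, \tag{3.7}
$$

where $K_1$ depends only on $C$. Finally, (2.1) and the discrete Gronwall inequality give

$$
R\le e^{2C}(1+\|X_l\|+K_1\Delta R).
$$

If also $K_1e^{2C}\Delta_0\le1/2$, both assertions follow. Q.E.D.

The next lemma is the counterpart of Lemma 3. It produces noise that obeys the moduli up to a constant factor and pushes the iterates at a rate comparable with $\Delta$, as long as $\Delta$ is bounded.

**LEMMA 4.** *Let $I=\{0,\dots,q-1\}$, $b_n=a_n$ and $1\le T\le2$. Put $a=\min_Ia_n$ and $t_n=\sum_{0\le i<n}a_i$, and suppose that $a_n\le\kappa a\le1/8$ on $I$. Given moduli $(\varphi,\psi,\rho)$, let $0<\lambda\le\min(1,\Delta/T)$. Then there are real numbers $f_0,\dots,f_q$ with*

$$
f_0=f_q=0,\qquad |f_n-f_l|\le\min\{2,\varphi(|t_n-t_l|)\},
$$

*and functions $\Pi_n=\Pi_n(x_0,\dots,x_n)\in[0,1]$, such that the following holds for all $x_0,\dots,x_{q-1}\in H$. Here $c>0$ depends only on $\kappa$, and $0<\eta\le1$ is arbitrary.*

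*(i) For any unit vectors $e_n$ there are bounded Lipschitz maps $g_n:H\to H$ with $g_n(x_n)=\lambda a_n\Pi_ne_n$ such that, for $m\le n$ in $I$, $v=t_{n+1}-t_m$ and all $x,y\in H$,*

$$
\Bigl\|\sum_{i=m}^ng_i(x)\Bigr\|\le10\kappa\varphi(v),\qquad
\Bigl\|\sum_{i=m}^n\{g_i(x)-g_i(y)\}\Bigr\|\le160\kappa\psi(v)\rho(\|x-y\|).
$$

*(ii) If $\|x_n-x_l\|\ge\eta(|f_n-f_l|+|t_n-t_l|)$ for all $l,n\in I$, then $\sum_Ia_n\Pi_n\ge c\eta$.*

*(iii) If $x_n=\eta f_ne+y_n$ for a unit vector $e$, then*
$$
\sum_Ia_n\Pi_n\ge c\eta\lambda-5\kappa\sum_{n=0}^{q-2}\|y_{n+1}-y_n\|.
$$

PROOF. If $\varphi(T)\ge\lambda T$, take $f_n=0$, $\Pi_n=1$ and $g_n\equiv\lambda a_ne_n$. From now on suppose that $\varphi(T)<\lambda T\le2$.

Since $[\chi,\psi]_h\to0$ as $h\to0$, (3.2) gives $\varphi(a)/a=\varphi'(0)\ge\lambda$. Let $h\in[a,T)$ be the largest solution of $\varphi(h)=\lambda h$. By (3.2), $[\chi,\psi]_{h'}\ge\lambda$ for $h<h'\le T$, and hence $[\chi,\psi]_h\ge\lambda$.

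Apply Lemma 1 to $\psi$ with $u=h$, and put $\pi_j=L_j\chi(s_j)/\sum_iL_i\chi(s_i)$. Then

$$
a/4\le s_j\le h,\qquad \sum_j\pi_j=1,\qquad \lambda\pi_j\le4L_j\chi(s_j). \tag{3.8}
$$

The integers $m_j=\lceil s_j/(16\kappa a)\rceil$ satisfy

$$
s_j/(16\kappa)\le m_ja\le5s_j,\qquad \kappa m_ja\le1/4. \tag{3.9}
$$

Define

$$
\Pi_n=\sum_{j:\,m_j\le n}\pi_j\min\Bigl\{1,\frac{\|x_n-x_{n-m_j}\|}{w(s_j)}\Bigr\}.
$$

To prove (i), put

$$
G_{j,n}(x)=a_n\min\{1,\|x-x_{n-m_j}\|/w(s_j)\}\,e_n\qquad\text{for }m_j\le n<q,
$$

and $G_{j,n}=0$ for other $n$. Let

$$
g_n=\lambda\sum_j\pi_j(G_{j,n}-G_{j,n+m_j}).
$$

Since $G_{j,n+m_j}(x_n)=0$, the value $g_n(x_n)$ is as stated. In the sum of $G_{j,i}-G_{j,i+m_j}$ over $m\le i\le n$, at most $2\min(n-m+1,m_j)$ terms remain after cancellation. By (3.9), their gains add up to at most $10\kappa\min(v,s_j)$. The first bound in (i) now follows from $\lambda\min(v,h)\le\varphi(v)$. The second follows from (3.8), Lemma 1(ii) and the inequality $\min\{1,r/w(s_j)\}\le\rho(r)/\chi(s_j)$.

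We choose $f_n$ at random. Apply Lemma 1 to $\varphi$ with $u=T$, and call the resulting points $\sigma_i$. Let $\xi$ be uniform on $[0,1]$ and the $\vartheta_i$ uniform on $[0,2\pi]$, all independent. Put

$$
F(t)=\frac18\sum_i\varphi(\sigma_i)\sin(\xi t/\sigma_i+\vartheta_i),\qquad f_n=F(\min(t_n,T-t_n))-F(0).
$$

Lemma 1(ii) gives $|F(t+v)-F(t)|\le\varphi(v)$, so $f_n$ has the stated properties. Conditioning on $(\xi,\vartheta_i)$ and using Jensen's inequality, we get for each $i$

$$
E|F(t+v)-F(t)|\ge\frac{\varphi(\sigma_i)}{2\pi}\int_0^1\Bigl|\sin\frac{yv}{2\sigma_i}\Bigr|\,dy\ge c_0\varphi(\sigma_i)\min(1,v/\sigma_i),
$$

with an absolute constant $c_0>0$. By Lemma 1(ii), the left side is therefore at least $c_0\varphi(v)/4$ for $v\le T$.

For $n\ge m_j$, the time $v_{j,n}=t_n-t_{n-m_j}$ lies between $s_j/(16\kappa)$ and $5\kappa s_j$. The indices with $n\ge m_j$ and $t_n\le T/2$ have total gain at least $1/4$. Taking expectations, we see that some realization of $F$ satisfies

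$$
\sum_j\pi_j\sum_{m_j\le n<q}a_n\frac{|f_n-f_{n-m_j}|}{w(s_j)}\ge c_1\sum_j\pi_j\frac{\varphi(s_j)}{w(s_j)}, \tag{3.10}
$$

where $c_1>0$ depends only on $\kappa$. Fix this realization. After decreasing $c_1$ if necessary, we also have

$$
\sum_j\pi_j\sum_{m_j\le n<q}a_n\frac{v_{j,n}}{w(s_j)}\ge c_1\sum_j\pi_j\frac{s_j}{w(s_j)}. \tag{3.11}
$$

Now $|f_n-f_{n-m_j}|+v_{j,n}\le5\kappa w(s_j)$, and $\min(1,r)\ge r/(5\kappa)$ for $0\le r\le5\kappa$. The right sides of (3.10) and (3.11) add up to $c_1$. This proves (ii).

For (iii), note that $s_j\le h$ implies $\varphi(s_j)/w(s_j)\ge\lambda/2$. By (3.10), the points $\eta f_ne$ give $\sum a_n\Pi_n\ge c_1\eta\lambda/(10\kappa)$. Adding $y_n$ changes this sum by at most

$$
\sum_j\frac{\pi_j}{s_j}\sum_{m_j\le n<q}a_n\|y_n-y_{n-m_j}\|\le\sum_j\pi_j\frac{\kappa am_j}{s_j}\sum_n\|y_{n+1}-y_n\|\le5\kappa\sum_n\|y_{n+1}-y_n\|.
$$

Q.E.D.

We close this section by estimating $\Delta$ in three cases. In each of them $T\ge1$, and the hypotheses are imposed for all $m\le n$ in $I$.

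**I.** Suppose that (2.3) holds and $\|\sum_{i=m}^na_iZ_i\|_L\le\varepsilon$. Take $b_n=a_n(1+\alpha_n)$, $\varphi(v)=\min(v,\varepsilon)$, $\psi(v)=\varepsilon\min(1,v/\underline b)$ and $\rho(v)=v$. Then $\chi'\le2$, and $h=T$ gives

$$
\Delta\le2T\varepsilon .
$$

**II.** Suppose that $\|Z_n(x)-Z_n(y)\|\le\ell_n\|x-y\|^p$ with $0<p\le1$, and that $\|\sum_{i=m}^na_iZ_i(x)\|\le\varepsilon(1+\|x\|)$ with $0<\varepsilon\le1$. Take $b_n=a_n(1+\ell_n)$, $\varphi(v)=\varepsilon\min(1,v/\underline b)$, $\psi(v)=v$ and $\rho(v)=v^p$. Then $h^p\le[\chi,\psi]_h\le(h+\varepsilon)^p$. The choice $h=\varepsilon^{1/(1+p)}$ gives

$$
\Delta\le2T\varepsilon^{p/(1+p)} .
$$

Considering smaller and larger $h$ separately, we see that these moduli have $\Delta\ge T\varepsilon^{p/(1+p)}$ when $\varepsilon\ge\underline b^{\,1+p}$.

**III.** Suppose that $b_n=a_n$, $T\le2$ and $\|\sum_{i=m}^na_iZ_i\|_L\le\varepsilon(\sum_{i=m}^na_i)^\nu$ with $1/2<\nu\le1$. Take $\varphi(v)=\psi(v)=\varepsilon v^\nu$, $\rho(v)=v$ and $h=T$. Then

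$$
\Delta\le K_\nu(\varepsilon+\varepsilon^2).
$$

## 4. Assumptions

Let $\Omega_0\in\mathcal A$ have probability one. Conditions on the noise are imposed for each $\omega\in\Omega_0$. The blocks, weights and moduli may depend on $\omega$.

**A1:** $a_n\to0$ and $\sum a_n=\infty$.

**A2:** $\|M(x)\|\le C(1+\|x\|)$ for some constant $C$.

**A3:** There is a function $V$ on $H$ with Lipschitz gradient such that, with $U(x)=\langle M(x),\nabla V(x)\rangle$,

- (i) $V(\theta)=0$ and $V(x)\ge c\|x-\theta\|^2$ for some $c>0$;
- (ii) $\inf\{U(x):\varepsilon<\|x-\theta\|<\varepsilon^{-1}\}>0$ for every $0<\varepsilon<1$.

**A4:** There are blocks $I_k=\{n_k,\dots,n_{k+1}-1\}$, $k\ge1$, and weights $b_n\ge a_n$ with

$$
\sum_{I_k}a_n\le2,\qquad T_k=\sum_{I_k}b_n\ge1,
$$

such that the noise obeys moduli $(\varphi_k,\psi_k,\rho_k)$ on $I_k$. The corresponding index (3.2) is denoted by $\Delta_k$.

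**A5:** $\sum a_n^2<\infty$ and $\sum\Delta_k<\infty$.

In Theorem B, assumption A5 is replaced by the next two conditions.

**B1:** $\liminf_{\|x\|\to\infty}U(x)/\|x\|^2>0$.

**B2:** $\sum_{I_k}a_n\ge1$ for all $k$, and $\Delta_k\to0$.

The converse results use the following setting.

**C:** The gains satisfy A1 and $\sup_n|a_{n+1}^{-1}-a_n^{-1}|<\infty$. Non-random blocks and moduli are given, with $b_n=a_n$ and $1\le T_k\le2$. A noise is called *admissible* if it obeys the given moduli on every block.

REMARK. The drift conditions of [19] correspond to $V(x)=\|x-\theta\|^2$. The stability condition of [2, 3, 13] implies A3(i) and B1. Indeed, let $H=\mathbb R^d$, and let $M(rx)/r$ converge locally uniformly, as $r\to\infty$, to a continuous field $M_\infty$ for which $0$ is asymptotically stable under $\dot x=-M_\infty(x)$. Rosier's theorem [17] gives a positive definite $C^1$ function $V_0$, homogeneous of degree two and smooth off $0$, with $\langle M_\infty,\nabla V_0\rangle>0$ off $0$. By homogeneity $\nabla V_0$ is Lipschitz, and $V(x)=V_0(x-\theta)$ has the required properties.

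## 5. Results

**THEOREM A.** *Under A1 to A5, $\|X_n-\theta\|\to0$ a.s.*

PROOF. Fix $\omega\in\Omega_0$. The letter $K$ denotes finite constants that do not depend on $k$ or $n$. Put

$$
v_k=V(X_{n_k}),\qquad \Gamma_k=\Delta_k+\sum_{I_k}a_n^2,
$$

and let $k$ be so large that Lemma 3 applies. For $n_k\le n\le n_{k+1}$ define

$$
\tilde X_n=X_n+\sum_{i=n_k}^{n-1}a_iZ_i(X_i).
$$

Then $\tilde X_{n+1}=\tilde X_n-a_nM(X_n)$ for $n\in I_k$. Lemma 3 and A3(i) give

$$
(1+\|X_n\|)^2\le K(1+v_k),\qquad \|\tilde X_n-X_n\|\le K\Delta_k(1+v_k)^{1/2}.
$$

Since $\nabla V$ is Lipschitz, it follows from A2 that

$$
|V(\tilde X_n)-V(X_n)|\le K\Delta_k(1+v_k),
$$

$$
V(\tilde X_{n+1})\le V(\tilde X_n)-a_nU(X_n)+K(a_n\Delta_k+a_n^2)(1+v_k).
$$

Hence, for $n_k\le l\le n\le n_{k+1}$,

$$
V(X_n)+\sum_{i=l}^{n-1}a_iU(X_i)\le V(X_l)+K\Gamma_k(1+v_k). \tag{5.1}
$$

So far A3(ii) has not been used.

By A3(ii), $U\ge0$, and by A5, $\sum\Gamma_k<\infty$. Thus $1+v_{k+1}\le(1+K\Gamma_k)(1+v_k)$, so $\{v_k\}$ and $\{X_n\}$ are bounded. Summing (5.1) over the blocks gives $\sum a_nU(X_n)<\infty$. By A1 and A3(ii), a subsequence of $\{X_n\}$ tends to $\theta$.

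For large $k$, $l\in I_k$ and all $n\ge l$, (5.1) also gives

$$
V(X_n)\le V(X_l)+K\sum_{j\ge k}\Gamma_j .
$$

Letting $l\to\infty$ along the subsequence, we obtain $V(X_n)\to0$. Q.E.D.

**THEOREM B.** *Under A1, A2, A3(i), A4, B1 and B2, $\sup_n\|X_n\|<\infty$ a.s. If A3(ii) also holds, then $\|X_n-\theta\|\to0$ a.s.*

PROOF. Inequality (5.1) holds for large $k$, and $\Gamma_k\to0$. Write $\tau_k=K\Gamma_k(1+v_k)$ for its last term. By A2 and B1 there are $c_0,K_0>0$ with $U\ge c_0V-K_0$ on $H$. Use (5.1) with $n=n_{k+1}$, first for arbitrary $l\in I_k$ and then for $l=n_k$. This gives

$$
v_{k+1}\le\min_{I_k}V(X_i)+2K_0+\tau_k,\qquad v_{k+1}\le v_k-c_0\min_{I_k}V(X_i)+2K_0+\tau_k .
$$

Eliminating the minimum, we get

$$
v_{k+1}\le\frac{v_k}{1+c_0}+2K_0+K\Gamma_k(1+v_k).
$$

Hence $\{v_k\}$ is bounded, and by Lemma 3 so is $\{X_n\}$. In particular $\tau_k\to0$.

Now assume A3(ii) and let $\varepsilon>0$. We have $U\ge0$, and there is $c_1>0$ such that $U\ge c_1(V-\varepsilon)$ on a ball containing all the $X_n$. The same two uses of (5.1) give

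$$
v_{k+1}\le\min_{I_k}V(X_i)+\tau_k,\qquad v_{k+1}\le v_k-c_1\Bigl(\min_{I_k}V(X_i)-\varepsilon\Bigr)+\tau_k .
$$

Therefore $v_{k+1}-\varepsilon\le(v_k-\varepsilon)/(1+c_1)+\tau_k$, and $\limsup v_k\le\varepsilon$. Thus $v_k\to0$, and (5.1) gives $V(X_n)\to0$. Q.E.D.

**THEOREM C.** *Assume C.*

*(i) Let $\dim H\ge2$, and suppose that A5 fails. Then there are a bounded Lipschitz $M$ satisfying A3 with $\theta=0$ and $V(x)=\|x\|^2$, an initial point, and an admissible noise, such that $\|X_n\|\to\infty$.*

*(ii) Suppose that $\Delta_k\not\to0$. Then for every $M$ that is continuous at its root $\theta$, and every initial point, there is an admissible noise such that $X_n\not\to\theta$.*

*In both cases the $Z_n$ are non-random bounded Lipschitz maps, and the inequalities (3.1) hold with $R=1$ for all $x,y\in H$.*

PROOF. Let $K=\sup|a_{n+1}^{-1}-a_n^{-1}|$. Then $a_n/a_{n+1}\le1+Ka_n$ and $a_{n+1}/a_n\le1+Ka_{n+1}$. So the gains within a block differ by a factor of at most $\kappa=e^{2K}$. Put $\eta=1/(160\kappa)$.

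Call $I_k$ *active* if $\Delta_k>0$ and $\kappa\min_{I_k}a_n\le1/8$. The latter condition holds for all large $k$. On an active block, apply Lemma 4 with $\lambda_k=\min(1,\Delta_k/T_k)$. Outside the active blocks let $\lambda_k$, $f_n$, $\Pi_n$ and $Z_n$ be zero. The $f_n$ form a single sequence, since they vanish at the ends of the blocks.

We shall define the trajectory recursively by

$$
X_{n+1}=X_n-a_nM(X_n)+\eta(f_{n+1}-f_n+\lambda_ka_n\Pi_n)e_n, \tag{5.2}
$$

where $I_k$ is the block containing $n$, $\Pi_n$ is evaluated at $X_{n_k},\dots,X_n$, and the $e_n$ are unit vectors specified below. Once the trajectory is known, we take $g_n$ from Lemma 4(i) and put, on the active blocks,

$$
a_nZ_n(x)=-\eta\{(f_{n+1}-f_n)e_n+g_n(x)\}.
$$

Then (5.2) is the algorithm (2.1). Suppose that the variation $\sum\|e_{i+1}-e_i\|$ within each active block is at most $1$. Summation by parts then gives

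$$
\Bigl\|\sum_{i=m}^n(f_{i+1}-f_i)e_i\Bigr\|\le2\varphi_k(a_m+\dots+a_n).
$$

By Lemma 4(i) and the choice of $\eta$, (3.1) holds with $R=1$ for all $x,y$. In particular the noise is admissible.

*Proof of (ii).* Take $e_n=e$, a fixed unit vector, and suppose that $X_n\to\theta$. Then $\sum_{I_k}a_n\|M(X_n)\|\to0$. Summing (5.2) over $I_k$ shows that

$$
p_k=\eta\lambda_k\sum_{I_k}a_n\Pi_n\to0 .
$$

Hence the variation of $y_n=X_n-\eta f_ne$ on $I_k$ tends to $0$. Lemma 4(iii) gives $p_k\ge c\eta^2\lambda_k^2-o(1)$. Thus $\lambda_k\to0$, contrary to $\Delta_k\not\to0$.

*Proof of (i).* Fix a plane through $0$. Let $\mathsf J$ be the orthogonal projection onto it followed by rotation through a right angle. For a Lipschitz function $\mu:[0,\infty)\to(0,1]$ put

$$
M(x)=\frac{\mu(\|x\|)x-\mathsf Jx}{\max(1,\|x\|)} .
$$

This map is bounded and Lipschitz, and it satisfies A3 with $V(x)=\|x\|^2$.

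Given $R_n\to\infty$ and $\epsilon_n>0$, we can choose $\mu$ so that

$$
(1+r)\mu(r)\le\epsilon_n\quad\text{whenever }r\ge R_n. \tag{5.3}
$$

Indeed, the function $(1+r)^{-1}\min(\{1\}\cup\{\epsilon_n:R_n\le r\})$ is positive and nonincreasing, and we take for $\mu(r)$ its average over $[r,r+1]$.

Let $X_1$ lie in the plane, with $\|X_1\|=22$. Put $r_n=\|X_n\|$ and $e_n=X_n/r_n$.

Suppose first that $\sum a_n^2=\infty$. In this case we simply take zero noise. Use (5.3) with $R_n^2=\sum_{i<n}a_i^2$ and $\epsilon_n=2^{-n-1}/a_n$. As long as $r_n\ge1$,

$$
r_{n+1}^2\ge r_n^2-2a_nr_n\mu(r_n)+a_n^2 .
$$

By induction $r_n^2\ge r_1^2-1+R_n^2\to\infty$.

Suppose now that $\sum\Delta_k=\infty$, so that $\sum\lambda_k=\infty$. Use (5.2), and use (5.3) with

$$
R_n=\frac{c\eta^2}{13}\sum_{k:\,n_{k+1}\le n}\lambda_k,\qquad \epsilon_n=\frac{2^{-n}}{a_n},
$$

where $c$ is the constant of Lemma 4. As long as $r_n\ge1$,

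$$
X_{n+1}=r_n'e_n+a_n\mathsf Je_n,\qquad r_n'=r_n-a_n\mu(r_n)+\eta(f_{n+1}-f_n+\lambda_ka_n\Pi_n). \tag{5.4}
$$

In particular $r_{n+1}\ge r_n'$.

Consider an active block on which all $r_n\ge20$, and let $r$ be the least of these radii. There $|r_n'-r_n|\le1$ and $0\le r_{n+1}-r_n'\le a_n$. For $l<n$ in the block and $v=a_l+\dots+a_{n-1}$, it follows that

$$
|r_n-r_l-\eta(f_n-f_l)|\le2v. \tag{5.5}
$$

Thus $r-1\le r_n'\le r+6$ throughout the block. By (5.4), each step turns $e_n$ in the same direction, through the angle

$$
\arctan(a_n/r_n')\in[a_n/(2r),\,2a_n/r].
$$

The total angle is at most $1/5$, which gives the required bound on the variation of $e_n$. The angle between $X_l$ and $X_n$ is at least $v/(2r)$, so $\|X_n-X_l\|\ge v/4$. With (5.5) this gives

$$
\eta(|f_n-f_l|+v)\le|r_n-r_l|+3v\le13\|X_n-X_l\|.
$$

By Lemma 4(ii), such a block satisfies

$$
\eta\lambda_k\sum_{I_k}a_n\Pi_n\ge c\eta^2\lambda_k/13. \tag{5.6}
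$$

We finish by proving $r_n\ge20+R_n$ by induction. Suppose that this holds for all indices less than $n$. Then (5.6) holds for every active block completed before $n$, and (5.3) gives $\sum_{i<n}a_i\mu(r_i)\le1$. Summing the inequalities $r_{i+1}\ge r_i'$, we obtain

$$
r_n\ge22-1+\eta f_n+R_n\ge20+R_n .
$$

Hence $r_n\to\infty$. Q.E.D.

Thus, in setting C with $\dim H\ge2$, the algorithm converges for every $M$ satisfying A2 and A3, every initial point and every admissible noise **if and only if** $\sum a_n^2<\infty$ and $\sum\Delta_k<\infty$. If $M$ is also required to satisfy B1, the corresponding necessary and sufficient condition is $\Delta_k\to0$, in every dimension.

In the corollaries, *unit blocks* are blocks with $1\le\sum_{I_k}a_n\le2$. Hypotheses on the paths are understood to hold a.s.

**COROLLARY 1.** *Assume A1 to A3 and (2.3). Then $X_n\to\theta$ a.s. in each of the following cases.*

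*(i) The gains satisfy (2.2), and for some nonincreasing random sequence $\{\varepsilon_n\}$,*

$$
\Bigl\|a_n\sum_{i\le n}Z_i\Bigr\|_L\le\varepsilon_n,\qquad \sum a_n(1+\alpha_n)\varepsilon_n<\infty .
$$

*(ii) B1 holds, and for some unit blocks,*

$$
\Bigl(\sum_{I_k}a_n(1+\alpha_n)\Bigr)\max_{m\le n\text{ in }I_k}\Bigl\|\sum_{i=m}^na_iZ_i\Bigr\|_L\to0 .
$$

PROOF. Case (ii) follows from estimate I and Theorem B.

In case (i) we have $\varepsilon_n\to0$. Put $S_n=a_n\sum_{i\le n}Z_i$. Then

$$
a_nZ_n=S_n-S_{n-1}+a_n(a_n^{-1}-a_{n-1}^{-1})S_{n-1}. \tag{5.7}
$$

Thus $a_n\|Z_n\|_L\to0$. Replacing $\alpha_n$ by $\min(\alpha_n,\|Z_n\|_L)$, we may assume that $b_n=a_n(1+\alpha_n)\to0$. Choose blocks with $1\le T_k\le2$. By (5.7) and estimate I, for $k\ge2$,

$$
\Delta_k\le K\varepsilon_{n_k-1}\le K\sum_{I_{k-1}}b_n\varepsilon_n .
$$

So A5 holds, and Theorem A applies. Q.E.D.

REMARK. Corollary 1 contains both theorems of [19]. Under (2.5), take $\varepsilon_n=K\delta_n^3$ in (i). Under (2.6), the first factor in (ii) is bounded, and summation by parts shows that the second is $O(\delta_{n_k}^2)$. Hence (2.4) and $\sum a_n^2\alpha_n^2<\infty$ can be deleted from both theorems. Moreover $\delta_n^3$ in (2.5) can be replaced by $\delta_n$, and the weight $\delta_i^{-2}$ in (2.6) by any weight increasing to infinity.

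**COROLLARY 2.** *Assume A1 to A3. Suppose that for some unit blocks and some $0<p\le1$,*

$$
\|Z_n(x)-Z_n(y)\|\le\ell_n\|x-y\|^p,\qquad \sup_k\sum_{I_k}a_n\ell_n<\infty,
$$

$$
\Bigl\|\sum_{i=m}^na_iZ_i(x)\Bigr\|\le\varepsilon_k(1+\|x\|)\quad\text{for }m\le n\text{ in }I_k,
$$

*where $0<\varepsilon_k\le1$. Then $X_n\to\theta$ a.s. if either*

*(i) $\sum a_n^2<\infty$ and $\sum\varepsilon_k^{p/(1+p)}<\infty$, or*

*(ii) B1 holds and $\varepsilon_k\to0$.*

*Conversely, let $a_n=1/n$, $\ell_n=1$ and $\dim H\ge2$, and let the blocks and the $\varepsilon_k$ be non-random. If $\sum\varepsilon_k^{p/(1+p)}=\infty$, then $\|X_n\|\to\infty$ for some $M$, initial point and noise satisfying the displayed hypotheses and A2, A3.*

PROOF. Sufficiency follows from estimate II and Theorems A and B. For the converse use the moduli of II with $b_n=a_n$. Here $\min_{I_k}a_n=O(e^{-k})$, so the blocks with $\varepsilon_k<(\min_{I_k}a_n)^{1+p}$ contribute a convergent part of the series. The lower bound in II gives $\sum\Delta_k=\infty$, and Theorem C(i) applies. Q.E.D.

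**COROLLARY 3.** *Assume A2 and A3. Let $a_n=n^{-\gamma}$ with $0<\gamma\le1$, and let $Z_n=n^\beta\zeta_n$ with $\beta\ge0$. Suppose that the random Lipschitz maps $\zeta_n$ satisfy, for some $1/2\le\nu<1$ and all $q\ge1$,*

$$
E\Bigl\|\sum_{i=m}^n\zeta_i\Bigr\|_L^q\le K_q(n-m+1)^{\nu q},\qquad m\le n .
$$

*Then $X_n\to\theta$ a.s. if either (i) $\beta<\gamma(2-\nu)-1$, or (ii) B1 holds and $\beta<\gamma(1-\nu)$.*

PROOF. Let $\epsilon>0$ be small. Markov's inequality with large $q$ and the Borel–Cantelli lemma give, a.s.,

$$
\Bigl\|\sum_{i=m}^n\zeta_i\Bigr\|_L\le Kn^\epsilon(n-m+1)^{\nu+\epsilon}\qquad\text{for all }m\le n .
$$

On unit blocks $n_{k+1}\le Kn_k$. Summation by parts shows that the hypothesis of III holds with exponent $\nu+\epsilon$ and with

$$
\varepsilon=Kn_k^{-\sigma},\qquad \sigma=\gamma(1-\nu)-\beta-2\epsilon .
$$

In case (ii) we have $\sigma>0$ for small $\epsilon$, and Theorem B applies. In case (i) we have $\gamma>2/3$, and $\gamma+\sigma>1$ for small $\epsilon$. Then $\sum\Delta_k\le K\sum n^{-\gamma-\sigma}<\infty$, and Theorem A applies. Q.E.D.

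REMARK. Corollary 3 covers $\zeta_n(x)=\xi_nG(x)$, where $G\neq0$ is Lipschitz and $\{\xi_n\}$ is fractional Gaussian noise with Hurst index $\nu$. For $\beta>0$ and nonconstant $G$, the block averages of the Lipschitz constants of $Z_n$ are unbounded, so neither (2.6) nor the hypotheses of [13] hold. For $\beta=0$, partial sums of order $n^\nu$ satisfy (2.5) only when $\gamma>(3+\nu)/4$, whereas (i) requires only $\gamma>1/(2-\nu)$.
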